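\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The optimal uncertainty relation for the Wehrl entropy\\ with any number of quantum memories}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bosonic system with finitely many modes and finite average energy undergoes a heterodyne measurement, while each of $k$ observers holds a quantum memory.
For every $k$, we determine the infimum of the Wehrl entropy for given values of the $k$ Holevo informations between the outcome and the memories.
The infimum is explicit. It is approached by Gaussian states, and attained by them if $k\le2$.
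As a consequence, we find the minimum Wehrl entropy conditioned on one memory for given finite entropies of the memory and of the joint state.
This bound is strictly stronger than De Palma's bipartite uncertainty relation.
We also find the optimal lower bound on the sum of the $k$ conditional Wehrl entropies, with and without an energy constraint.
Without the constraint, the constant per mode and per memory is De Palma's $\ln2$ for $k=2$, about $0.926$ for $k=3$, and $1-\mathrm{e}^{-k}(1+o(1))$ for large $k$.
The proof combines an isoperimetric inequality and a monogamy inequality for a family of quantum Fisher informations with a coupling theorem from probability.
\end{abstract}

\section{Introduction}
An observer who holds a system entangled with a measured one can be less uncertain about the outcome than any classical observer.
Several observers, however, have to share this advantage.
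Entropic uncertainty relations with quantum memory make the trade-off quantitative \cite{berta,furrer,coles}.

We study this trade-off for the heterodyne measurement of a system $A$ of $M$ bosonic modes, always in a state with finite average energy.
The differential entropy $S(Z)$ of the outcome $Z$ is known as the Wehrl entropy \cite{wehrl}.
Lieb proved that $S(Z)\ge M$ \cite{lieb}, and De Palma \cite{dpwehrl} refined this to
\begin{equation}\label{eq:old0}
S(Z)\ge M+M\ln\left(1+g^{-1}\!\left(\frac{S(A)}{M}\right)\right),\qquad g(n)=(n+1)\ln(n+1)-n\ln n\;.
\end{equation}
For memories $B$ and $C$ with finite entropy, De Palma \cite{dpmemory} then proved
\begin{equation}\label{eq:old}
S(Z|B)\ge M\ln\left(1+\exp\frac{S(A|B)}{M}\right),\qquad S(Z|B)+S(Z|C)\ge M\ln4\;.
\end{equation}
To our knowledge, these are still the strongest relations of their kind.
They become tight in the limit of infinite squeezing, but they leave three questions open.
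They do not give the optimal bounds at a fixed energy.
For a trivial memory, the first relation is weaker than \eqref{eq:old0}.
Finally, the second relation gives only $M\ln2$ per memory, however many memories there are.

In this paper we settle all three questions.
Our main result (Theorem~\ref{thm:main}) states that, for arbitrary memories $B_1,\ldots,B_k$ with Holevo informations $I(Z:B_j)=Mx_j$,
\begin{equation}\label{eq:intro}
\frac{S(Z)}{M}\ge 1+\min_{\tau\ge0}\left[\tau+\ln\left(1+\sum_{j=1}^k g^{-1}\big((x_j-\tau)_+\big)\right)\right],
\end{equation}
where $y_+=\max\{y,0\}$.
For every $x_1,\ldots,x_k\ge0$, the right-hand side is the exact infimum (Theorem~\ref{thm:opt}).
Hence \eqref{eq:intro} describes the closure of the set of all possible vectors $(S(Z),S(Z|B_1),\ldots,S(Z|B_k))$.
For $k\le2$ the minimum is at $\tau=0$.
For $k\ge3$ there is a second regime, in which it is optimal to copy part of the information classically to all the memories.

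The case $k=2$ gives, for a memory $B$ with finite entropy,
\begin{equation}\label{eq:introbi}
S(Z|B)\ge M+M\ln\left(1+g^{-1}\!\left(\frac{S(AB)}{M}\right)+g^{-1}\!\left(\frac{S(B)}{M}\right)\right)-S(B)
\end{equation}
(Theorem~\ref{thm:bi}).
This bound is always strictly larger than the first bound in \eqref{eq:old}, it reduces to \eqref{eq:old0} for trivial $B$, and it is attained for all values of $S(AB)$ and $S(B)$.
We also obtain the optimal form of both relations \eqref{eq:old} under an energy constraint, the optimal bound on $\sum_jS(Z|B_j)$ for every $k$, and the optimal bound on $S(Z|B)$ for $k$-extendible states.

The proof in \cite{dpmemory} rests on the conditional entropy power inequality \cite{koenig,dptrevisan}.
The step from \eqref{eq:old} to \eqref{eq:introbi} replaces exponentials of entropies with $g^{-1}$.
It is analogous to the step from the entropy power inequality to the entropy photon-number inequality, which was conjectured in \cite{guha} and recently proved in \cite{openai}; see also \cite{beigi}.
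Those results have no memory, and we do not use them.

We start instead from the proof of Lieb's bound by Carlen and Luo \cite{carlen,luo}, which bounds the entropy by a Fisher information and controls the latter by analyticity.
We use a family $J_s$, $0\le s\le1$, of quantum Fisher informations whose average is the Kubo--Mori information.
This family and its averages are known from the theory of monotone metrics \cite{lesniewski,yamagata}, and the same integral representation plays a role in \cite{openai}.
The new point is to keep the values of $s$ separate.
We bound $S(Z|B)$ in terms of the average of $\ln J_s$ (Theorem~\ref{thm:iso}), and we prove a monogamy inequality for memories whose parameters $s$ add up to one (Theorem~\ref{thm:mono}).
Combining the two requires random parameters with prescribed laws and constant sum.
For $k\ge3$, they are provided by the joint mixability theorem of Wang and Wang \cite{wang}.

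Section~\ref{sec:GQS} fixes the notation.
Sections~\ref{sec:iso} and~\ref{sec:mono} contain the two inequalities for the Fisher informations.
The multipartite relation is proved in Section~\ref{sec:multi} and the bipartite one in Section~\ref{sec:bi}.
Section~\ref{sec:opt} shows that they are optimal, and the Appendix contains two auxiliary lemmas.

\section{Gaussian quantum systems}\label{sec:GQS}
Throughout, $A$ consists of $M$ modes with ladder operators $[\hat a_i,\hat a_l^\dag]=\delta_{il}$ and energy $\hat N=\sum_i\hat a_i^\dag\hat a_i$.
A state has \emph{energy at most $E$ per mode} if $\Tr[\hat\rho_A\hat N]\le ME$, and \emph{finite energy} if this holds for some $E<\infty$.
A \emph{memory} is any quantum system with a separable Hilbert space.

\subsection{Coherent states}
On $\mathbb{C}^M$ we write $\dd z$ for the Lebesgue measure divided by $\pi^M$, and we set $\partial_i=\partial/\partial z_i$ and $\bar\partial_i=\partial/\partial\bar z_i$.
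The coherent states $|z\rangle=\mathrm{e}^{-|z|^2/2}\exp(\sum_iz_i\hat a_i^\dag)|0\rangle$ satisfy
\begin{equation}\label{eq:coh}
\hat a_i|z\rangle=z_i|z\rangle\;,\qquad\int|z\rangle\langle z|\,\dd z=\hat{\mathbb{I}}\;.
\end{equation}
The centered Gaussian density with variance $v$ is $\gamma_v(z)=v^{-M}\mathrm{e}^{-|z|^2/v}$, and its entropy is $M+M\ln v$.
The thermal state $\int\gamma_n(z)|z\rangle\langle z|\,\dd z$ has $n$ photons per mode and entropy $Mg(n)$.

\subsection{The conditional Wehrl entropy}
Let $\hat\rho_{AB}$ have finite energy.
After the heterodyne measurement of $A$, the outcome $Z$ and the memory are described by
\begin{equation}
\hat\rho_B(z)=\langle z|\hat\rho_{AB}|z\rangle\;,\qquad p(z)=\Tr\,\hat\rho_B(z)\;,\qquad\hat\rho_{B|z}=\frac{\hat\rho_B(z)}{p(z)}\;.
\end{equation}
With $D$ the relative entropy, we set
\begin{equation}\label{eq:defs}
\begin{gathered}
S(Z)=-\int p\ln p\,\dd z\;,\qquad I(Z:B)=\int p(z)\,D(\hat\rho_{B|z}\|\hat\rho_B)\,\dd z\;,\\
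S(Z|B)=S(Z)-I(Z:B)\;.
\end{gathered}
\end{equation}
We use the data-processing inequality and the lower semicontinuity of $D$ freely \cite{ohya}.
We have $p\le1$ and $\int|z|^2p\,\dd z=\Tr[\hat\rho_A\hat N]+M$.
Therefore, at energy at most $E$ per mode,
\begin{equation}\label{eq:energy}
S(Z)=\Tr[\hat\rho_A\hat N]+M-D(p\|\gamma_1)\;,\qquad 0\le S(Z)\le M+M\ln(1+E)\;.
\end{equation}
If $C$ purifies $AB$, then $I(Z:B)\le I(Z:BC)=S(A)<\infty$, so all the quantities in \eqref{eq:defs} are finite.
If $S(B)<\infty$, then
\begin{equation}\label{eq:holevo}
I(Z:B)=S(B)-S(B|Z)\;,\qquad S(B|Z)=\int p(z)\,S(\hat\rho_{B|z})\,\dd z\;,
\end{equation}
and $S(Z|B)=-\int\Tr[\hat\rho_B(z)\ln\hat\rho_B(z)]\,\dd z-S(B)$, which is the definition in \cite{dpmemory}.

\subsection{Functions of the photon number}
Direct integration gives
\begin{equation}\label{eq:gint}
g(n)=1+\int_0^1\ln(s+n)\,\dd s\;,\qquad n\ge0\;.
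\end{equation}
For $n>0$ we define
\begin{equation}
\ell(n)=\frac{1}{g'(n)}=\frac{1}{\ln(1+1/n)}\;,\qquad\dd\nu_n(s)=\frac{\ell(n)}{s+n}\,\dd s\;,\qquad\mu(n)=\ell(n)-n\;.
\end{equation}
Then $\nu_n$ is a probability measure on $[0,1]$ with decreasing density and mean $\mu(n)$.
We set $\ell(0)=\mu(0)=0$.
For $x\in[0,\infty)^k$ and $\tau\ge0$, let
\begin{equation}\label{eq:W}
n_j(\tau)=g^{-1}\big((x_j-\tau)_+\big)\;,\quad f_x(\tau)=1+\tau+\ln\Big(1+\sum_{j=1}^kn_j(\tau)\Big)\;,\quad W(x)=\min_{\tau\ge0}f_x(\tau)\;.
\end{equation}
By Lemma~\ref{lem:calc} in the Appendix, $\mu$ increases strictly from $0$ to $\frac12$, and the minimum is attained at
\begin{equation}\label{eq:taustar}
\tau_*=\min\Big\{\tau\ge0:\sum_{j=1}^k\mu(n_j(\tau))\le1\Big\}\;.
\end{equation}
In particular, $\tau_*=0$ whenever $k\le2$.

\section{Isoperimetric inequality with quantum memory}\label{sec:iso}
In this section $B$ has finite dimension, and $Z$ need not come from a measurement.
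Their joint state is given by an operator-valued density $\hat\rho(z)$ with $\int\Tr\,\hat\rho(z)\,\dd z=1$, and the entropies are defined by \eqref{eq:defs}.
We call the density \emph{regular} if
\begin{equation}\label{eq:regular}
\hat\rho(z)=\mathrm{e}^{-|z|^2/v}\,\hat P(z)\;,\qquad\hat P(z)\ge\epsilon\,\hat{\mathbb{I}}_B\quad\forall\,z\in\mathbb{C}^M\;,
\end{equation}
for some $v,\epsilon>0$ and some operator-valued polynomial $\hat P$ in $z,\bar z$.

For a regular density and $0\le s\le1$, we define the logarithmic derivatives $\hat L_i(z)$ and the Fisher information $J_s$ by
\begin{equation}\label{eq:defJ}
\bar\partial_i\hat\rho=s\,\hat L_i\,\hat\rho+(1-s)\,\hat\rho\,\hat L_i\;,\qquad J_s(Z|B)=\sum_{i=1}^M\int\Tr\big[\hat L_i^\dag\,\bar\partial_i\hat\rho\big]\,\dd z\;.
\end{equation}
In an eigenbasis of $\hat\rho(z)$, with eigenvalues $p_a$, the first equation has the unique solution $(\hat L_i)_{ab}=(\bar\partial_i\hat\rho)_{ab}/(sp_b+(1-s)p_a)$. Hence
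\begin{equation}\label{eq:Jexpl}
J_s(Z|B)=\sum_{i=1}^M\int\sum_{a,b}\frac{|(\bar\partial_i\hat\rho)_{ab}|^2}{s\,p_b+(1-s)\,p_a}\,\dd z\;.
\end{equation}
By \eqref{eq:regular}, $\|\hat L_i(z)\|$ is bounded by a polynomial in $|z|$, uniformly in $s$.
Thus $J_s$ is finite and continuous on $[0,1]$.
It is strictly positive, since $\partial_i\hat\rho=(\bar\partial_i\hat\rho)^\dag$ and $\hat\rho$ is not constant.
If $B$ is trivial, $J_s$ does not depend on $s$.

\begin{theorem}[isoperimetric inequality with quantum memory]\label{thm:iso}
Every regular density satisfies
\begin{equation}\label{eq:iso}
S(Z|B)\ge M-M\int_0^1\ln\frac{J_s(Z|B)}{M}\,\dd s\;.
\end{equation}
\end{theorem}
\begin{remark}
Moving the integral inside the logarithm gives a weaker bound in terms of the Kubo--Mori information $\int_0^1J_s\,\dd s$, the type of Fisher information used with quantum memory in \cite{koenig,dptrevisan,dphuber}.
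That bound would not suffice here: in the optimal states of Section~\ref{sec:opt} the conditional states $\hat\rho_{B|z}$ can be pure, and then the Kubo--Mori information diverges.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:iso}}
We run the heat-flow argument of Stam and Blachman \cite{stam,blachman} for each $s$.
Let $Z_t$ be the sum of $Z$ and an independent noise with density $\gamma_t$.
The density of $Z_tB$ is
\begin{equation}
\hat\rho_t(z)=(\hat\rho*\gamma_t)(z)=\left(\frac{v}{v+t}\right)^{M}\mathrm{e}^{-\frac{|z|^2}{v+t}}\int\hat P\left(\frac{v\,z}{v+t}+\sqrt{\frac{v\,t}{v+t}}\;\xi\right)\gamma_1(\xi)\,\dd\xi\;.
\end{equation}
The last integral is a polynomial in $z,\bar z$ of bounded degree. It is at least $\epsilon\,\hat{\mathbb{I}}_B$, and its coefficients are smooth in $t\ge0$.
Thus $\hat\rho_t$ is regular.
Moreover, locally uniformly in $t$, $\hat\rho_t$ and its derivatives have Gaussian decay, while $\ln\hat\rho_t$ and its first derivatives grow at most polynomially.
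This justifies the differentiations and integrations by parts below.

\begin{lemma}[de Bruijn identity]\label{lem:dB}
$\frac{\dd}{\dd t}S(Z_t|B)=\int_0^1J_s(Z_t|B)\,\dd s$.
\end{lemma}
\begin{proof}
The marginal on $B$ does not depend on $t$, and $\partial_t\hat\rho_t=\sum_i\partial_i\bar\partial_i\hat\rho_t$. Hence
\begin{equation}
\frac{\dd}{\dd t}S(Z_t|B)=-\sum_i\int\Tr\big[(\partial_i\bar\partial_i\hat\rho_t)\ln\hat\rho_t\big]\dd z=\sum_i\int\Tr\big[(\bar\partial_i\hat\rho_t)\,\partial_i\ln\hat\rho_t\big]\dd z\;.
\end{equation}
In an eigenbasis of $\hat\rho_t(z)$,
\begin{equation}
(\partial_i\ln\hat\rho_t)_{ba}=(\partial_i\hat\rho_t)_{ba}\,\frac{\ln p_a-\ln p_b}{p_a-p_b}=\overline{(\bar\partial_i\hat\rho_t)_{ab}}\int_0^1\frac{\dd s}{s\,p_b+(1-s)\,p_a}\;,
\end{equation}
where the quotient is $1/p_a$ if $p_a=p_b$.
The claim follows from \eqref{eq:Jexpl}.
\end{proof}

\begin{lemma}[Stam inequality]\label{lem:stam}
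For $t>0$ and $0\le s\le1$,
\begin{equation}
J_s(Z_t|B)\le\frac{M\,J_s(Z|B)}{M+t\,J_s(Z|B)}\;.
\end{equation}
\end{lemma}
\begin{proof}
On $M$-tuples of operator-valued functions of $(y,w)\in\mathbb{C}^M\times\mathbb{C}^M$ with polynomial growth, consider the inner product
\begin{equation}
\langle X,Y\rangle=\sum_i\iint\Tr\Big[\hat X_i^\dag\big(s\,\hat Y_i\,\hat\rho(y)+(1-s)\,\hat\rho(y)\,\hat Y_i\big)\Big]\gamma_t(w)\,\dd y\,\dd w\;.
\end{equation}
Let $\hat L_i$ and $\hat L_i^{(t)}$ be the logarithmic derivatives of $\hat\rho$ and $\hat\rho_t$. For $0\le\alpha\le1$, set
\begin{equation}
\hat X_i(y,w)=\hat L_i^{(t)}(y+w)\;,\qquad\hat Y_i(y,w)=\alpha\,\hat L_i(y)-(1-\alpha)\,\frac{w_i}{t}\,\hat{\mathbb{I}}_B\;.
\end{equation}
We have $\bar\partial_i\gamma_t(w)=-w_i\gamma_t(w)/t$ and
$\alpha\,(\bar\partial_i\hat\rho)*\gamma_t+(1-\alpha)\,\hat\rho*\bar\partial_i\gamma_t=\bar\partial_i\hat\rho_t$.
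Integrating first at fixed $y+w$, we therefore get $\langle X,Y\rangle=\langle X,X\rangle=J_s(Z_t|B)$.
By the Cauchy--Schwarz inequality,
\begin{equation}
J_s(Z_t|B)\le\langle Y,Y\rangle=\alpha^2J_s(Z|B)+(1-\alpha)^2\,\frac{M}{t}\;,
\end{equation}
where the cross terms vanish because $\gamma_t$ is centered.
Now choose $\alpha=M/(M+tJ_s(Z|B))$.
\end{proof}

The memory is obtained from $Z$ by the channel $z\mapsto\hat\rho_{B|z}$.
Hence $I(Z_T:B)\le I(Z_T:Z)=S(Z_T)-M-M\ln T$ for every $T>0$.
Combining this with the two lemmas, integrated over $0\le t\le T$, we get
\begin{equation}
M+M\ln T\le S(Z_T|B)\le S(Z|B)+M\int_0^1\ln\left(1+\frac{T\,J_s(Z|B)}{M}\right)\dd s\;.
\end{equation}
Subtracting $M\ln T$ and letting $T\to\infty$ gives \eqref{eq:iso}. \qed

\section{Monogamy of the Fisher informations}\label{sec:mono}
We now use that $Z$ is the outcome of a heterodyne measurement.
We call a joint state of $A$ and some memories \emph{regular} if the memories have finite dimension, $\hat\rho_A$ is supported on finitely many Fock states, and the density $\hat\rho_{B_j}(z)$ of each memory is regular.

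\begin{theorem}[monogamy of the Fisher informations]\label{thm:mono}
Let $\hat\rho_{AB_0\ldots B_k}$ be regular, and let $s_0,\ldots,s_k\ge0$ add up to $1$. Then
\begin{equation}\label{eq:mono}
\sum_{j=0}^ks_j\,J_{s_j}(Z|B_j)\le M\;.
\end{equation}
\end{theorem}
\begin{proof}
Let $|\psi\rangle$ be a purification on $AB_0\ldots B_kR$.
Define the vectors of $B_0\ldots B_kR$
\begin{equation}
F(z)=\langle z|\psi\rangle\;,\qquad G_i(z)=\langle z|(\hat a_i-z_i)|\psi\rangle\;.
\end{equation}
From $FF^\dag=\mathrm{e}^{-|z|^2}\langle0|\mathrm{e}^{\sum_i\bar z_i\hat a_i}|\psi\rangle\langle\psi|\mathrm{e}^{\sum_iz_i\hat a_i^\dag}|0\rangle$ we get $\bar\partial_i(FF^\dag)=G_iF^\dag$.
Hence $\hat\rho_{B_j}(z)$ and $\bar\partial_i\hat\rho_{B_j}(z)$ are the partial traces onto $B_j$ of $FF^\dag$ and $G_iF^\dag$.

Let $\hat L_{j,i}(z)$ be the logarithmic derivatives of $\hat\rho_{B_j}(z)$ with parameter $s_j$, extended by the identity to the other systems.
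In the Hilbert space of $M$-tuples of square-integrable vector-valued functions of $z$, consider
\begin{equation}
G=(G_i)_{i=1}^M\;,\qquad u_j=\big(\hat L_{j,i}F\big)_{i=1}^M\;,\qquad v_j=\big(\hat L_{j,i}^\dag F\big)_{i=1}^M\;.
\end{equation}
By \eqref{eq:coh},
\begin{equation}\label{eq:G}
\|G\|^2=\sum_{i=1}^M\langle\psi|\big(\hat a_i^\dag\hat a_i-2\,\hat a_i^\dag\hat a_i+\hat a_i\hat a_i^\dag\big)|\psi\rangle=M\;,
\end{equation}
and by \eqref{eq:defJ},
\begin{equation}\label{eq:Juv}
J_{s_j}(Z|B_j)=\langle u_j,G\rangle=s_j\|u_j\|^2+(1-s_j)\|v_j\|^2\;.
\end{equation}
For $j\ne l$, the operators $\hat L_{j,i}^\dag$ and $\hat L_{l,i}$ act on different memories and commute. Therefore
\begin{equation}
\mathrm{Re}\,\langle u_j,u_l\rangle=\mathrm{Re}\,\langle v_l,v_j\rangle\le\frac{\|v_j\|^2+\|v_l\|^2}{2}\;.
\end{equation}
Let $\Sigma$ be the left-hand side of \eqref{eq:mono}, and let $u=\sum_js_ju_j$.
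From \eqref{eq:Juv} and $\sum_{l\ne j}s_l=1-s_j$ we get $\langle u,G\rangle=\Sigma$ and
\begin{equation}
\|u\|^2\le\sum_js_j^2\|u_j\|^2+\sum_js_j(1-s_j)\|v_j\|^2=\Sigma\;.
\end{equation}
With \eqref{eq:G}, this gives $0\le\|G-u\|^2\le M-2\Sigma+\Sigma=M-\Sigma$.
\end{proof}

\section{Multipartite quantum memory uncertainty relation for the Wehrl entropy}\label{sec:multi}
\begin{theorem}[multipartite quantum memory uncertainty relation]\label{thm:main}
Let $B_1,\ldots,B_k$ be memories, and let $\hat\rho_{AB_1\ldots B_k}$ be any state with finite energy.
Then, with $W$ as in \eqref{eq:W},
\begin{equation}\label{eq:main}
S(Z)\ge M\,W\left(\frac{I(Z:B_1)}{M},\ldots,\frac{I(Z:B_k)}{M}\right).
\end{equation}
Moreover, let $n_1,\ldots,n_k\ge0$ satisfy $\sum_j\mu(n_j)\le1$, and set
\begin{equation}\label{eq:lambda}
V=1+\sum_{j=1}^kn_j\;,\qquad\lambda_j=\frac{\ell(n_j)}{V}\quad(1\le j\le k)\;,\qquad\lambda_0=\frac{1-\sum_j\mu(n_j)}{V}\;.
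\end{equation}
Then $\sum_{j=0}^k\lambda_j=1$ and, with $B_0$ the trivial system and $n_0=0$,
\begin{equation}\label{eq:linear}
\sum_{j=0}^k\lambda_j\left(\frac{S(Z|B_j)}{M}-1-\ln V+g(n_j)\right)\ge0\;.
\end{equation}
\end{theorem}
\begin{remark}
For two memories $B$ and $C$ we have $\tau_*=0$, and \eqref{eq:main} reads
\begin{equation}\label{eq:two}
\exp\left(\frac{S(Z)}{M}-1\right)\ge1+g^{-1}\!\left(\frac{I(Z:B)}{M}\right)+g^{-1}\!\left(\frac{I(Z:C)}{M}\right).
\end{equation}
The direct analogue of \eqref{eq:two} for $k\ge3$ is false.
Indeed, if all the $x_j$ are large then $\sum_j\mu(g^{-1}(x_j))>1$, so $W(x)<f_x(0)$ by \eqref{eq:fprime}, and Theorem~\ref{thm:opt} provides counterexamples.
\end{remark}

To state the consequence for the sum of the conditional entropies, let
\begin{equation}
\varphi_k(n)=1+\ln(1+kn)-g(n)\;,\qquad c_k=\inf_{n\ge0}\varphi_k(n)\;.
\end{equation}
Let $n_k^*$ be the solution of $\mu(n)=1/k$ if $k\ge3$, and $n_k^*=\infty$ if $k\le2$.
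By Lemma~\ref{lem:calc}, $c_1=0$, $c_2=\ln2$, $c_k=\varphi_k(n_k^*)$ for $k\ge3$, and
\begin{equation}\label{eq:ck}
c_k=1-\mathrm{e}^{-k}(1+o(1))\qquad(k\to\infty)\;.
\end{equation}
Numerically, $c_3\approx0.926$ and $c_4\approx0.978$.

\begin{corollary}[sum of the conditional Wehrl entropies]\label{cor:sum}
If $\hat\rho_{AB_1\ldots B_k}$ has energy at most $E$ per mode, with $0<E<\infty$, then
\begin{equation}\label{eq:sum}
\sum_{j=1}^kS(Z|B_j)\ge kM\,\varphi_k\big(\min\{E/k,\,n_k^*\}\big)\ge kM\,c_k\;.
\end{equation}
In particular, for two memories,
\begin{equation}
S(Z|B)+S(Z|C)\ge2M\left(1+\ln(1+E)-g(E/2)\right)>M\ln4\;.
\end{equation}
\end{corollary}
\begin{proof}
Apply \eqref{eq:linear} with $n_1=\ldots=n_k=\min\{E/k,n_k^*\}$.
Either $\lambda_0=0$ or $V=1+E$, so the term $j=0$ is nonpositive by \eqref{eq:energy}.
The other weights are equal and positive, and \eqref{eq:sum} follows.
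The last strict inequality holds because $\varphi_2$ decreases strictly to $\ln2$.
\end{proof}

\begin{corollary}[witnessing unextendibility]\label{cor:ext}
Let $\hat\rho_{AB}$ have finite energy and be $k$-extendible, that is, equal to each marginal $\hat\rho_{AB_j}$ of some state $\hat\rho_{AB_1\ldots B_k}$. Then $S(Z|B)\ge Mc_k$.
\end{corollary}
\begin{proof}
Apply \eqref{eq:sum} to the extension.
\end{proof}
The entanglement witness of \cite{dpmemory} has threshold $M\ln2=Mc_2$.
It is thus one of a sequence of witnesses, whose thresholds converge exponentially fast to Lieb's value $M$.

\subsection{Proof of Theorem~\ref{thm:main}}
The identity $\sum_{j=0}^k\lambda_j=1$ follows from $\ell(n)=n+\mu(n)$.
Hence \eqref{eq:linear} is equivalent to
\begin{equation}\label{eq:linear2}
\frac{S(Z)}{M}\ge1+\ln V+\sum_{j=1}^k\lambda_j\left(\frac{I(Z:B_j)}{M}-g(n_j)\right).
\end{equation}

\paragraph{Regular states.}
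We first prove \eqref{eq:linear} for a regular state.
A memory $B_j$ with $j\ge1$ and $n_j=0$ has weight zero and can be traced out, so we assume $n_1,\ldots,n_k>0$.
For $0\le j\le k$ and $0<s\le1$, let
\begin{equation}
\theta_j(s)=\frac{s\,V}{s+n_j}\;.
\end{equation}
By \eqref{eq:gint}, $\int_0^1\ln\theta_j(s)\,\dd s=\ln V-g(n_j)$.
Inserting $-\ln y\ge\ln\theta+1-\theta y$ into Theorem~\ref{thm:iso}, we get
\begin{equation}\label{eq:tangent}
\frac{S(Z|B_j)}{M}-1-\ln V+g(n_j)\ge1-\frac{1}{M}\int_0^1\theta_j(s)\,J_s(Z|B_j)\,\dd s\;.
\end{equation}
By Lemma~\ref{lem:coupling}, there are nonnegative random variables $s_0,\ldots,s_k$ with sum $1$ such that $s_j$ has law $\nu_{n_j}$ for $j\ge1$.
They satisfy
\begin{equation}\label{eq:average}
\mathbb{E}\left[s_j\,J_{s_j}(Z|B_j)\right]=\lambda_j\int_0^1\theta_j(s)\,J_s(Z|B_j)\,\dd s\;,\qquad0\le j\le k\;.
\end{equation}
For $j\ge1$ this is the definition of $\nu_{n_j}$.
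For $j=0$ it holds because $J_s(Z|B_0)$ does not depend on $s$, $\theta_0=V$, and $\mathbb{E}\,s_0=1-\sum_j\mu(n_j)=\lambda_0V$.
We multiply \eqref{eq:tangent} by $\lambda_j$ and sum over $j$.
By \eqref{eq:average} and Theorem~\ref{thm:mono}, the left-hand side of \eqref{eq:linear} is at least
\begin{equation}
1-\frac{1}{M}\,\mathbb{E}\sum_{j=0}^ks_j\,J_{s_j}(Z|B_j)\ge0\;.
\end{equation}

\paragraph{States with finite energy.}
For each $j$, let $\hat Q_{j,m}$ be finite-rank projectors on $B_j$ that increase to the identity as $m\to\infty$.
Let $\hat\Pi_m$ be the tensor product of $\hat Q_{1,m},\ldots,\hat Q_{k,m}$ with the projector onto $\hat N\le m$.
For large $m$, set
\begin{equation}
\hat\rho^{(m)}=\left(1-\frac1m\right)\frac{\hat\Pi_m\,\hat\rho\,\hat\Pi_m}{\Tr[\hat\Pi_m\hat\rho]}+\frac1m\,|0\rangle\langle0|\otimes\bigotimes_{j=1}^k\frac{\hat Q_{j,m}}{\Tr\,\hat Q_{j,m}}\;.
\end{equation}
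This state is regular once each $B_j$ is restricted to the range of $\hat Q_{j,m}$, since the second term provides the lower bound in \eqref{eq:regular}.
It therefore satisfies \eqref{eq:linear2}.

We have $\hat\rho^{(m)}\to\hat\rho$ in trace norm.
The energies converge too, because $\hat\Pi_m$ commutes with $\hat N$ and increases to the identity.
By \eqref{eq:energy} and the lower semicontinuity of $D$,
\begin{equation}
\limsup_{m\to\infty}S(Z)_{\hat\rho^{(m)}}\le S(Z)_{\hat\rho}\;.
\end{equation}
Moreover, $\hat\rho^{(m)}_{B_j}(z)\to\hat\rho_{B_j}(z)$ in trace norm for every $z$.
Lower semicontinuity and Fatou's lemma then give
\begin{equation}
\liminf_{m\to\infty}I(Z:B_j)_{\hat\rho^{(m)}}\ge I(Z:B_j)_{\hat\rho}\;.
\end{equation}
Hence \eqref{eq:linear2} holds for $\hat\rho$.

\paragraph{Choice of the parameters.}
Let $x_j=I(Z:B_j)/M$, and choose $n_j=n_j(\tau_*)$, which is allowed by \eqref{eq:taustar}.
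For each $j\ge1$, either $x_j-g(n_j)=\tau_*$, or $n_j=0$ and $\lambda_j=0$.
Furthermore, either $\tau_*=0$, or $\sum_j\mu(n_j)=1$ and $\lambda_0=0$.
The sum in \eqref{eq:linear2} is therefore $(1-\lambda_0)\tau_*=\tau_*$, and
\begin{equation}
\frac{S(Z)}{M}\ge1+\ln V+\tau_*=f_x(\tau_*)=W(x)\;.
\end{equation}
This proves \eqref{eq:main}. \qed

\section{Bipartite quantum memory uncertainty relation at finite entropy and energy}\label{sec:bi}
\begin{theorem}[bipartite quantum memory uncertainty relation]\label{thm:bi}
Let $\hat\rho_{AB}$ have energy at most $E<\infty$ per mode, and let $S(B)<\infty$. Then
\begin{align}
S(Z|B)&\ge M+M\ln\left(1+g^{-1}\!\left(\frac{S(AB)}{M}\right)+g^{-1}\!\left(\frac{S(B)}{M}\right)\right)-S(B)\label{eq:bi}\\
&>M\ln\left(1+\exp\frac{S(A|B)}{M}\right).\label{eq:strict}
\end{align}
Moreover, the equation $g(E-b)-g(b)=S(A|B)/M$ has a unique solution $b\in[0,E]$, and
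\begin{equation}\label{eq:biE}
S(Z|B)\ge M\left(1+\ln(1+E)-g(b)\right).
\end{equation}
\end{theorem}
\begin{proof}
Let $C$ purify $AB$, so that $S(C)=S(AB)\le S(A)+S(B)<\infty$.
As in \cite{dpmemory}, we use that $BC$ is pure given $Z$, so that $S(B|Z)=S(C|Z)$.
By \eqref{eq:holevo},
\begin{equation}\label{eq:y}
y_1:=\frac{I(Z:B)}{M}=\frac{S(B)-S(B|Z)}{M}\;,\qquad y_2:=\frac{I(Z:C)}{M}=\frac{S(AB)-S(B|Z)}{M}\;.
\end{equation}
Let $\sigma\ge0$ and $x=(y_1+\sigma,y_2+\sigma)$.
Since $\tau_*=0$ for two memories, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:shift}
\frac{S(Z|B)}{M}\ge f_y(0)-y_1=f_x(\sigma)-x_1\ge f_x(0)-x_1\;.
\end{equation}
The choice $\sigma=S(B|Z)/M$ proves \eqref{eq:bi}.

By \eqref{eq:gint} and Jensen's inequality, $g(n)<1+\ln(n+\frac12)$.
Equivalently, $\frac12+g^{-1}(r)>\mathrm{e}^{r-1}$ for every $r\ge0$.
Using this for $r=S(AB)/M$ and $r=S(B)/M$ proves \eqref{eq:strict}.

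Finally, let $n_B=g^{-1}(y_1)$ and $n_C=g^{-1}(y_2)$.
From \eqref{eq:two} and \eqref{eq:energy} we get $n_B+n_C\le E$. With \eqref{eq:y}, this gives
\begin{equation}
-g(E)\le\frac{S(A|B)}{M}=g(n_C)-g(n_B)\le g(E-n_B)-g(n_B)\;.
\end{equation}
The function $b\mapsto g(E-b)-g(b)$ is continuous and strictly decreasing on $[0,E]$.
Hence the solution $b$ exists, is unique, and satisfies $b\ge n_B$.
The choice $\sigma=g(b)-y_1\ge0$ gives $x=(g(b),g(E-b))$, and \eqref{eq:shift} becomes \eqref{eq:biE}.
\end{proof}

\section{Optimality of the uncertainty relations}\label{sec:opt}
\begin{theorem}[optimality of the multipartite relation]\label{thm:opt}
Let $x\in[0,\infty)^k$. Suppose that either $h>W(x)$, or $h=W(x)$ and $\tau_*=0$.
Then there is a Gaussian state of $AB_1\ldots B_k$, with thermal marginal on $A$, such that
\begin{equation}
S(Z)=Mh\;,\qquad I(Z:B_j)=Mx_j\quad(1\le j\le k)\;.
\end{equation}
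Consequently, the closure of the set of vectors $(S(Z),I(Z:B_1),\ldots,I(Z:B_k))/M$ of the states with finite energy is $\{(h,x):x\in[0,\infty)^k,\ h\ge W(x)\}$.
\end{theorem}
\begin{proof}
By taking tensor powers, it is enough to treat $M=1$.
For $n_1,\ldots,n_k\ge0$, let $V=1+\sum_jn_j$ and $\beta_j=\sqrt{n_j/V}$.
Let $B_j$ be one mode with ladder operator $\hat b_j$, and define
\begin{equation}\label{eq:psi}
|\psi_{n_1\ldots n_k}\rangle=\frac{1}{\sqrt V}\exp\Big(\hat a^\dag\sum_{j=1}^k\beta_j\hat b_j^\dag\Big)|0\rangle\;.
\end{equation}
This is a two-mode squeezed vacuum with one arm divided among the memories by beam splitters.
For $k=2$, it purifies the Gaussian states whose limit is taken in \cite{dpmemory}.
Its marginal on $A$ is thermal with $V-1$ photons, and
\begin{equation}
\langle z|\psi_{n_1\ldots n_k}\rangle=\sqrt{\gamma_V(z)}\;\bigotimes_{j=1}^k|\beta_j\bar z\rangle\;.
\end{equation}
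Thus $B_j$ is thermal with $n_j$ photons, and it is pure given $Z$. Hence
\begin{equation}\label{eq:values}
S(Z)=1+\ln V\;,\qquad I(Z:B_j)=S(B_j)=g(n_j)\;.
\end{equation}
If $h=W(x)$ and $\tau_*=0$, the choice $n_j=g^{-1}(x_j)$ proves the claim.

Let now $h>W(x)$. We choose $n_j=n_j(\tau_*)$ and $\tau=h-1-\ln V$.
Then $\tau>\tau_*\ge0$, and $g(n_j)+\tau>x_j$ for every $j$.
We modify \eqref{eq:psi} in three steps:
\begin{enumerate}
\item we displace $A$ by a random amplitude $Y$ with density $\gamma_\Delta$, where $\Delta=(\mathrm{e}^\tau-1)V$;
\item we add to each memory a second mode in the coherent state $|r\bar Y\rangle$, where $r>0$;
\item we send both modes of $B_j$ through a pure-loss channel with transmissivity $\eta_j\in[0,1]$.
\end{enumerate}
After averaging over $Y$, the state is Gaussian and its marginal on $A$ is thermal.
The outcome is $Z=X+Y$, where $X$ has density $\gamma_V$ and is independent of $Y$.
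Therefore $S(Z)=1+\ln(V+\Delta)=h$.

Given $X$ and $Y$, the memory $B_j$ is in the two-mode coherent state with amplitude $\sqrt{\eta_j}\,(\beta_j\bar X,\,r\bar Y)$.
Given $Z$, we have $X=\mathbb{E}[X|Z]+\xi$ and $Y=\mathbb{E}[Y|Z]-\xi$, where $\xi$ is a centered Gaussian with variance $V\Delta/(V+\Delta)=\mathrm{e}^{-\tau}\Delta$.
Up to a displacement and a beam splitter, the state of $B_j$ given $Z$ is then the product of the vacuum and a thermal state with $\eta_j(\beta_j^2+r^2)\mathrm{e}^{-\tau}\Delta$ photons. Hence
\begin{equation}
I(Z:B_j)=g(\eta_jn_j)+g\big(\eta_jr^2\Delta\big)-g\big(\eta_j(\beta_j^2+r^2)\,\mathrm{e}^{-\tau}\Delta\big)\;.
\end{equation}
For $\eta_j=1$ this tends to $g(n_j)+\tau$ as $r\to\infty$, so we can fix $r$ such that it exceeds $x_j$ for every $j$.
It is continuous in $\eta_j$ and vanishes at $\eta_j=0$, so it equals $x_j$ for some $\eta_j$.

The last claim now follows from Theorem~\ref{thm:main} and the continuity of $W$.
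\end{proof}

\begin{theorem}[optimality of the derived relations]\label{thm:opt2}
Gaussian states attain equality
\begin{itemize}
\item in \eqref{eq:linear}, for all admissible $n_1,\ldots,n_k$;
\item in the first inequality of \eqref{eq:sum}, for all $k$ and $E$;
\item in \eqref{eq:bi}, for all values $S(AB),S(B)\in[0,\infty)$;
\item in \eqref{eq:biE}, for all $0\le b\le E$.
\end{itemize}
The constant $c_k$ in Corollaries~\ref{cor:sum} and~\ref{cor:ext} is the largest one that is valid at all energies, and it is attained for $k\ge3$.
\end{theorem}
\begin{proof}
Consider the $M$-th tensor power of \eqref{eq:psi}.
It has energy $\sum_jn_j$ per mode, and by \eqref{eq:values}
\begin{equation}
S(Z|B_j)=M\left(1+\ln V-g(n_j)\right),\qquad0\le j\le k\;.
\end{equation}
This is equality in \eqref{eq:linear}.

If all the $n_j$ equal $n$, the marginal on $AB_1$ is $k$-extendible and $S(Z|B_j)=M\varphi_k(n)$ for $j\ge1$.
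The choice $n=\min\{E/k,n_k^*\}$ gives equality in the first inequality of \eqref{eq:sum}.
The choice $n=n_k^*$ for $k\ge3$, or $n\to\infty$ for $k\le2$, proves the claim on $c_k$.

For $k=2$ and $B=B_1$, we have $S(B)=Mg(n_1)$ and $S(AB)=S(B_2)=Mg(n_2)$.
This gives equality in \eqref{eq:bi}, and also in \eqref{eq:biE} when $(n_1,n_2)=(b,E-b)$.
\end{proof}

\appendix
\section{Auxiliary lemmas}
\begin{lemma}[properties of $\mu$, $W$ and $c_k$]\label{lem:calc}
\leavevmode
\begin{enumerate}
\item[(i)] The function $\mu$ is continuous and strictly increasing on $[0,\infty)$, with limit $\frac12$.
\item[(ii)] The minimum in \eqref{eq:W} is attained at the point \eqref{eq:taustar}, and $W$ is continuous.
\item[(iii)] For $k\le2$, $\varphi_k$ decreases strictly to $\ln k$. For $k\ge3$, its minimum is at $n_k^*$, and \eqref{eq:ck} holds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Continuity is clear.
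The number $\ell(n)$ is the logarithmic mean of $n$ and $n+1$, so for $n>0$ it exceeds their geometric mean.
Hence $\mu'(n)=\ell(n)^2/(n(n+1))-1>0$.
As $n\to\infty$, $\nu_n$ tends to the uniform distribution, so $\mu(n)\to\frac12$.

(ii) The function $y\mapsto g^{-1}(y_+)$ is continuously differentiable on $\mathbb{R}$, with derivative $\ell(g^{-1}(y_+))$. Hence
\begin{equation}\label{eq:fprime}
f_x'(\tau)=\frac{1-\sum_j\mu(n_j(\tau))}{1+\sum_jn_j(\tau)}\;.
\end{equation}
The numerator is continuous and nondecreasing, and it equals $1$ for $\tau\ge\max_jx_j$.
So the minimum is attained at $\tau_*$, and $\tau_*\le\max_jx_j$.
Since $f_x(\tau)$ is jointly continuous, $W$ is continuous.

(iii) We have $\varphi_k'(n)=(k\mu(n)-1)/((1+kn)\,\ell(n))$, and $\varphi_k(n)\to\ln k$ as $n\to\infty$ by \eqref{eq:gint}.
With (i), this proves everything except \eqref{eq:ck}.
Let $n=n_k^*$ and $k\to\infty$.
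Then $n\to0$ and $k=1/\mu(n)\sim\ln(1/n)$, so $k^2n\to0$.
The equation $\ell(n)=n+1/k$ gives $\ln(1+1/n)=k/(1+kn)=k+o(1)$, hence $n\sim\mathrm{e}^{-k}$.
Since $g(n)=\ln(1+n)+n\ln(1+1/n)$,
\begin{equation}
c_k=1-\ln(1+n)+\ln(1+kn)-\frac{kn}{1+kn}=1-n+O(k^2n^2)=1-n\,(1+o(1))\;.\qedhere
\end{equation}
\end{proof}

We need the following case of the joint mixability theorem for monotone densities \cite{wang}; see also \cite[Section 2.2, item (e)]{survey}.
\begin{theorem}[Wang and Wang]\label{thm:WW}
For $1\le i\le m$, let $P_i$ be a probability distribution with support $[0,b_i]$, nonincreasing density and mean $\mu_i$. If
\begin{equation}
\max_ib_i\le\sum_i\mu_i\le\sum_ib_i-\max_ib_i\;,
\end{equation}
then there are random variables with laws $P_1,\ldots,P_m$ whose sum is almost surely constant.
\end{theorem}

\begin{lemma}[coupling]\label{lem:coupling}
Let $n_1,\ldots,n_k>0$ satisfy $\sum_j\mu(n_j)\le1$.
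Then there are nonnegative random variables $s_0,\ldots,s_k$ with sum $1$ such that $s_j$ has law $\nu_{n_j}$ for $1\le j\le k$.
\end{lemma}
\begin{proof}
It is enough to find a coupling with $\sum_{j=1}^ks_j\le1$, and then to set $s_0=1-\sum_{j=1}^ks_j$.
For $k\le1$ there is nothing to prove.

Let $k=2$.
The distribution function of $\nu_n$ is concave on $[0,1]$, so its inverse $q_n$ satisfies $q_n(u)\le u$.
We take $s_1=q_{n_1}(U)$ and $s_2=q_{n_2}(1-U)$, with $U$ uniform on $[0,1]$.

Let $k\ge3$ and $\delta=1-\sum_j\mu(n_j)\in[0,1)$.
If $\delta>0$, we add two copies of the uniform distribution on $[0,\delta]$ to the list $\nu_{n_1},\ldots,\nu_{n_k}$.
In either case the means add up to $1=\max_ib_i$, and $\sum_ib_i-\max_ib_i\ge k-1\ge1$.
Theorem~\ref{thm:WW} gives a coupling with constant sum, and this constant is the sum of the means, namely $1$.
Discarding the added variables leaves $\sum_{j=1}^ks_j\le1$.
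\end{proof}

\end{document}
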